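# CP Degeneracy Survives Constant Error and Extra Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor learning usually fits a CP factorization of bounded width and relies on a penalty to keep the factors from diverging. We show that this can fail even when the model is wider than necessary and only constant accuracy is required. For every $\eta\in(0,1)$ there is a small constant $c>0$ such that, for infinitely many $r$, some real third-order tensor with bounded integer entries has two properties. It is a limit of rank-$r$ tensors, and every CP model with at most $(1+c)r$ components and relative Frobenius error at most $c$ has total weight at least $2^{2^{r^{1-\eta}}}$. At these widths, the usual factor penalties reach error $c$ on this tensor only if the regularization constant is doubly exponentially small, whereas a constant suffices for the convex trace norm. The proof rests on a uniqueness theorem that places no bound on the weights. Under a rigidity condition, which holds whenever the three factor matrices are well conditioned, every model with sufficiently small relative error and relative excess width recovers most loadings in the first two modes.

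## 1 Introduction

A best rank-$r$ approximation of a tensor need not exist. When it does not, the components of a minimizing sequence grow without bound while cancelling one another [2, 3, 4]. This is the *degeneracy* problem, and the standard remedy is to penalize the factors.

Cheng et al. [1] argue that the penalty should be a variational form of the tensor trace norm. Their Theorem 2 shows that this form equals the convex norm once the width is as large as the number of entries, and their Appendix D compares it with the ridge penalty. The attraction of a factorized model, however, is that its width can be close to the rank. This raises the following question.

> If a tensor is well approximated at width $r$, can it be approximated with factors of moderate size, once we allow a small constant relative error and a small constant fraction of extra components?

Both allowances are natural in learning, where data are noisy and the rank is unknown. Either one removes the divergence in the textbook example (Example 1). We show that the answer is nevertheless no.

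- **Loadings are recovered regardless of the weights** (Theorem 1). For rigid tensors, any model with $(1+c)r$ components and relative error $c$ contains good approximations to most of the true loadings. The constant $c$ does not depend on the rank or the dimensions.
- **The weights can be forced to be doubly exponential** (Theorem 2), under both allowances at once. At such widths, neither the variational trace norm nor the ridge penalty is then usable (Corollary 1).

The constant $c$ is small, and our argument does not compute it. Our examples have bounded factorizations at width $14r/13$, so we make no claim about large overparameterization.

**Related work.** Degeneracy has mostly been quantified at fixed width and vanishing error. Lehmkuhl and Lickteig [5] bound the order of approximation by an exponential; see [6] for a survey. Shitov [7] encodes polynomial systems in exact rank decompositions. Doubly exponential solutions also occur in semidefinite programming [8] and in high-precision tensor scaling [9]. These results do not cover constant relative error or a linear number of spare components. On the algorithmic side, the rank-$r$ guarantee of [10] assumes a bound on the size of near-optimal factors.

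Kruskal's uniqueness theorem [11] has a robust version [12], for bounded decompositions of the correct width at inverse polynomial error. It has also been extended to exact non-minimal decompositions [13] and to border rank [14]. Evert and De Lathauwer [15] certify that a best approximation exists near a low-rank tensor. We know of no earlier uniqueness theorem that allows unbounded weights, constant relative error and linear excess width together.

## 2 Preliminaries

All spaces are real. We write $\|\cdot\|$ for the Euclidean or Frobenius norm of a vector, tensor or linear map, and $\|\cdot\|_{\rm op}$ for the operator norm. The orthogonal projector onto $S$ is $P_S$. For nonzero vectors, $\sin(u,a)=\operatorname{dist}(u/\|u\|,\mathbb Ra)$ is a metric on the lines they span. We put $\xi\wedge\xi'=\xi\otimes\xi'-\xi'\otimes\xi$.

The mode-$k$ unfolding of $\mathcal A\in\mathbb R^{d_1\times d_2\times d_3}$ is $\mathcal A_{(k)}$. The *slices* of $\mathcal A$ are the $d_1\times d_2$ matrices obtained by fixing the third index. A *model of width $t$* is a factorization
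$$\mathcal W=\sum_{s=1}^t u_s\otimes v_s\otimes z_s,\qquad\text{with weight}\qquad \mathrm{wt}=\sum_{s=1}^t\|u_s\|\,\|v_s\|\,\|z_s\|. \tag{1}$$
Its relative error is $\|\mathcal A-\mathcal W\|/\|\mathcal A\|$. The trace norm $\|\mathcal W\|_{\rm tr}$ is the least weight over all widths.

**Example 1** (The textbook case). *For orthonormal $a,b$, the tensor $b\otimes a\otimes a+a\otimes b\otimes a+a\otimes a\otimes b$ is within $O(\tau)$ of $\tau^{-1}\big((a+\tau b)^{\otimes3}-a^{\otimes3}\big)$. Constant error therefore needs only constant weight. One extra component gives an exact fit.*

## 3 Uniqueness Without Bounded Weights

A classical route to uniqueness is to show that the span of the slices contains no unexpected rank-one matrices [16]. We use a linear, quantitative form of this condition. For a matrix $\Pi\in\mathbb R^{p\times d_1}$, define a linear map on $\mathbb R^p\otimes\mathbb R^{d_1}\otimes\mathbb R^{d_2}$ by
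$$\partial(\xi\otimes u\otimes v)=(\xi\wedge\Pi u)\otimes v.$$
It annihilates $\Pi u\otimes u\otimes v$ for all $u$ and $v$.

**Definition 1.** *Let $\kappa\ge1$, and let $L$ be the span of the slices of $\mathcal A$. We call $\mathcal A$* $\kappa$-rigid*, with unit loadings $(a_i,b_i)_{i\le r}$, if the following hold.*

**(R1)** *$\mathcal A_{(3)}$ has rank $r$, its nonzero singular values lie in $[1/\kappa,\kappa]$, and $\|\mathcal A_{(2)}\|_{\rm op}\le\kappa$.*

**(R2)** *$\sum_i a_ia_i^\top\preceq\kappa I$, and $\sin(a_i,a_j)\ge1/\kappa$ for $i\ne j$. The same holds for the $b_i$.*

**(R3)** *For some $p\le\kappa$ there is a random $\Pi\in\mathbb R^{p\times d_1}$ with $\mathbb E\,\Pi^\top\Pi\preceq\kappa I$, every outcome of which satisfies $\|\Pi a_i\|\le\kappa$ and*
$$\|\theta\|\le\kappa\Big\|\sum_i\theta_i\,\Pi a_i\otimes a_i\Big\|\quad\text{for all }\theta\in\mathbb R^r, \tag{2}$$
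$$\operatorname{dist}(\Theta,\operatorname{range}\Psi)\le\kappa\|\partial\Theta\|\quad\text{for all }\Theta\in\mathbb R^p\otimes L, \tag{3}$$
*where $\Psi\theta=\sum_i\theta_i\,\Pi a_i\otimes a_i\otimes b_i$.*

The matrices $a_ib_i^\top$ may be linearly dependent and need not span $L$. Section 4 relies on this.

**Example 2** (Well-conditioned factors). *Let $\mathcal A=\sum_{i\le r}a_i\otimes b_i\otimes c_i$ with unit $a_i,b_i$. Suppose each factor matrix has rank $r$ and nonzero singular values in $[1/\kappa_0,\kappa_0]$. Take $p=1$ and $\Pi=\sigma^\top A^+$, where $A=[a_1,\dots,a_r]$ and $\sigma$ has independent random signs. Then $\Pi a_i=\sigma_i$ and $\operatorname{range}\Psi=L$, and $\mathcal A$ is $\kappa_0^2$-rigid.*

**Theorem 1.** *For all $\kappa\ge1$ and $\epsilon>0$ there is $c>0$ with the following property. Let $\mathcal A$ be $\kappa$-rigid with $r$ loadings, and let (1) have width at most $(1+c)r$ and relative error at most $c$. Then for all but $\epsilon r$ indices $i$, some component $s$ satisfies*
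$$\sin(u_s,a_i)\le\epsilon\qquad\text{and}\qquad\sin(v_s,b_i)\le\epsilon.$$

The difficulty is that all components could cluster around a few directions and produce $\mathcal A$ by cancellation. We exclude this in two steps. First, however the components are split into a bounded number of groups, almost every $b_i$ is near the span of the $v_s$ in a single group. This step uses polynomials that vanish on all components, as in border apolarity [17]. Second, an entropy coupling in the style of Marton [18] passes from random groups to single components. The proof is in Appendix A.

## 4 A Robustly Degenerate Tensor

**Theorem 2.** *For every $\eta\in(0,1)$ there are constants $c,C>0$ such that, for infinitely many $r$, there is a tensor $\mathcal A\in\mathbb Z^{d\times d\times r}$ with $d\le r$, entries of size at most $C$, $r\le\|\mathcal A\|^2\le Cr$, and the following properties.*

*(a) $\mathcal A$ is a limit of models of width $r$.*

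*(b) Every model of width at most $(1+c)r$ and relative error at most $c$ has weight at least $2^{2^{r^{1-\eta}}}$.*

*(c) $\mathcal A$ equals a model of width at most $14r/13$ whose factors all have norm at most $C$.*

By the triangle inequality, (b) holds with a smaller $c$ on a ball of constant relative radius around $\mathcal A$. By (a), this ball contains tensors of rank exactly $r$. The theorem extends to higher orders by appending modes of dimension one.

The construction perturbs linearly dependent rank-one matrices, a device from fast matrix multiplication [19, 20]. We link the perturbations so that they perform repeated squaring, as in Khachiyan's semidefinite program [8]. A single chain of squarings would not suffice, since $cr$ spare components could cut it into pieces of constant length. We therefore place the squarings on a graph whose long paths cannot be cut cheaply.

### 4.1 The graph

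We use the following theorem of Schnitger [21].

**Fact 1.** *For every $\eta'\in(0,1)$ there are constants $\Delta$ and $\delta>0$, and directed acyclic graphs of maximum degree at most $\Delta$ with arbitrarily large numbers $n$ of arcs, such that deleting fewer than $\delta n$ arcs always leaves a directed path with at least $n^{1-\eta'}$ arcs.*

Let $G_0$ be such a graph for $\eta'=\eta/2$, without isolated vertices. Subdivide each arc once. Then replace each vertex by two *twins*, and each arc by the four arcs between the corresponding twins. The resulting graph $G=(V,E)$ is simple, has no triangles, has bounded degree, and has $8n$ arcs. In this section and Appendix B, implied constants depend only on $\eta$.

Let $\Gamma$ be a vector space over $\mathbb F_2$ of constant size $q\ge\max(8,2\Delta+1)$. Give each arc $e$ a label $\omega(e)\in\Gamma\setminus\{0\}$, so that arcs with the same head have different labels.

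### 4.2 The slices

Let $\mathbb R^d=\bigoplus_{x\in V}H_x$, where $H_x$ has orthonormal basis $(f_{x,\chi})_{\chi\in\Gamma}$. Write $f_x=f_{x,0}$, and let $H_x^\circ$ be the span of the other $q-1$ basis vectors. The part of a vector $g$ in $H_x$ is $g^x$.

**Vertices.** For $k,\omega\in\Gamma$ put
$$a_{x,k}=\sum_{\chi\ne0}(-1)^{k\cdot\chi}f_{x,\chi},\qquad W_{x,\omega}=\sum_{\chi\notin\{0,\omega\}}f_{x,\chi}f_{x,\chi+\omega}^\top.$$
The $q$ vectors $a_{x,k}$ span $H_x^\circ$, and their only linear relation is that they sum to zero. Orthogonality of characters gives
$$\frac1q\sum_k(-1)^{k\cdot\omega}(a_{x,k}+\alpha f_x)(a_{x,k}+\beta f_x)^\top=W_{x,\omega}+\begin{cases}\alpha\beta\, f_xf_x^\top,&\omega=0,\\ \alpha f_xf_{x,\omega}^\top+\beta f_{x,\omega}f_x^\top,&\omega\ne0.\end{cases} \tag{4}$$
The perturbation thus appears at second order for $\omega=0$ and at first order otherwise. The $W_{x,\omega}$ have disjoint supports. They span a $q$-dimensional space $L_x$, which also has the basis $(a_{x,k}a_{x,k}^\top)_k$.

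**Arcs.** For $e=(x,y)$ let $W_e=W_{x,0}+W_{y,\omega(e)}$. This symmetric matrix has rank $N=2q-3$. Its range is $Y^x\oplus Y^y$, with summands in $H_x$ and $H_y$ of dimensions $q-1$ and $q-2$. A basis $g_1,\dots,g_N$ of the range determines a second basis $h_1,\dots,h_N$ through
$$W_e=\sum_{l=1}^Ng_lh_l^\top. \tag{5}$$

**Lemma 1.** *There is a rational basis $(g_l)$, depending only on the label, such that the following hold for both orderings $(w,w')$ of the ends of $e$.*

**(G1)** *$\sum_l\gamma_l\,g_l^w(h_l^{w'})^\top=0$ only if all $\gamma_l$ are equal.*

**(G2)** *If $\xi_l\in H_w$ and $\sum_l(\xi_l\wedge g_l^w)\otimes h_l^{w'}=0$, then $\xi_l=\gamma_lg_l^w+\zeta$ for scalars $\gamma_l$ and a single vector $\zeta$.*

**(G3)** *$\sum_l\gamma_l\,g_l^w(h_l^w)^\top\in L_w$ only if all $\gamma_l$ are equal.*

**(G4)** *The matrices $g_l^w(g_l^{w'})^\top$ are linearly independent.*

Denote these bases by $g_{e,l}$ and $h_{e,l}$. The slices of $\mathcal A$ are
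$$W_{x,\omega}\ \ (\omega\in\Gamma),\qquad g_{e,l}h_{e,l}^\top\ \ (l<N),\qquad F_e=f_xf_x^\top+f_yf_{y,\omega(e)}^\top, \tag{6}$$
over all vertices $x$ and all arcs $e=(x,y)$, multiplied by a common denominator. There are $r=q|V|+N|E|=\Theta(n)$ slices, each with $O(1)$ nonzero entries of bounded size. The $r$ *loadings* are the pairs $(a_{x,k},a_{x,k})$ for $k\in\Gamma$ and $(g_{e,l},h_{e,l})$ for $l\le N$.

**Lemma 2.** *With these loadings normalized, $\mathcal A$ is $O(1)$-rigid.*

### 4.3 Upper and lower bounds

*Proof of Theorem 2(a) and (c).* Number the vertices of $G_0$ as $j=1,2,\dots$ in topological order, and let $0<\tau<1$. Give the twins of $j$ the parameters $(\alpha,\beta)=(\tau^{7^j},\tau^{2\cdot7^j})$. Give the twins in the middle of an arc $(j,j')$ the parameters $(\tau^{3\cdot7^j},\tau^{7^{j'}-3\cdot7^j})$. Then $\beta_x\le\tau\alpha_x$ at every vertex, and $\alpha_y=\alpha_x\beta_x$ on every arc $(x,y)$ of $G$.

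Consider the $r$ rank-one matrices $(a_{x,k}+\alpha_xf_x)(a_{x,k}+\beta_xf_x)^\top$ and $g_{e,l}h_{e,l}^\top$. By (4), their span contains $W_{x,\omega}+O(\tau)$. By (4) and (5), it also contains
$$\alpha_x\beta_xf_xf_x^\top+\alpha_yf_yf_{y,\omega(e)}^\top+\beta_yf_{y,\omega(e)}f_y^\top=\alpha_y\big(F_e+O(\tau)\big).$$
This gives a model of width $r$ and relative error $O(\tau)$, proving (a).

For (c), use the matrices $a_{x,k}a_{x,k}^\top$, the $g_{e,l}h_{e,l}^\top$ with $l<N$, and two rank-one matrices for each $F_e$. The width is $r+|E|\le14r/13$, because $N\ge13$. □

The proofs of (b) and of Lemmas 1 and 2 are in Appendix B. They show that every accurate model must imitate the one above. By Theorem 1, its components are perturbations of the loadings. On almost every arc, the perturbation at the head is then at most of the order of the square of those at the tail and its twin, because each failure uses up a spare dimension. Fact 1 supplies long paths that avoid all failures.

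**Remark.** For constant $\tau$, the model above has weight $2^{2^{O(r)}}$. So (b) is tight for these tensors up to the loss of $\eta$.

## 5 Comparison of the Variational Forms

Consider the factorized objective
$$\|\mathcal A-\mathcal W\|^2+\lambda\Omega, \tag{7}$$
where $\Omega$ is one of the three CP penalties compared in [1]:
$$\mathrm{wt},\qquad\tfrac13\sum_s\big(\|u_s\|^3+\|v_s\|^3+\|z_s\|^3\big),\qquad\sum_s\big(\|u_s\|^2+\|v_s\|^2+\|z_s\|^2\big).$$

**Corollary 1.** *Let $\mathcal A$ be as in Theorem 2 with $r$ large, and put $B=2^{2^{r^{1-\eta}}}$.*

*(a) If $t\le(1+c)r$ and $\lambda\ge B^{-1/2}$, every model whose objective (7) is at most that of the zero model has relative error above $c$.*

*(b) If $t\ge14r/13$ and $\lambda>0$, every minimizer of (7) has relative error $O(\sqrt\lambda)$. So does the minimizer of the convex objective $\|\mathcal A-\mathcal W\|^2+\lambda\|\mathcal W\|_{\rm tr}$.*

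*Proof.* By the arithmetic-geometric mean inequality and the subadditivity of $x^{2/3}$, each penalty is at least $\mathrm{wt}^{2/3}$ when $\mathrm{wt}\ge1$. In (a), relative error at most $c$ would therefore give $\lambda\Omega\ge B^{1/6}>\|\mathcal A\|^2$. For (b), compare with the model of Theorem 2(c), whose objective is $O(\lambda r)$. □

For $r\le t\le(1+c)r$, the unpenalized error has infimum zero, yet the optimal penalized model stays above error $c$ until $\lambda$ is doubly exponentially small. Moreover, an accurate model of such width cannot be written as fractions of polynomial bit length. These obstructions concern the set of models, so a better optimizer cannot remove them.

## 6 Conclusion

On rigid tensors, a slightly overparameterized CP model that fits to a small constant accuracy finds most of the true loadings. Its weights may still have to be doubly exponential. This supports the design in [1], where the width is allowed to grow under a convex penalty. We leave open whether degeneracy can persist under every constant factor of overparameterization.

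## A Proofs omitted in Section 3

Fix $\kappa$. A sequence of $\kappa$-rigid tensors and models is *admissible* if $t\le r+o(r)$ and $\|\mathcal A-\mathcal W\|^2=o(r)$. "Almost all" means all but $o(r)$, and $o(1)$ bounds are uniform over the indices concerned.

Since $\|\mathcal A\|^2=\Theta(r)$, counterexamples to Theorem 1 with $c\to0$ would form an admissible sequence. It thus suffices to show that, along any admissible sequence, almost every $i$ has a component with both sines $o(1)$.

We discard zero components and normalize $u_s$ and $v_s$ to be unit vectors. Put $\hat L=\operatorname{span}\{u_sv_s^\top\}$ and $V_J=\operatorname{span}\{v_s:s\in J\}$. A family of matrices $(X_j)$ is *Bessel* if $\sum_j\langle X_j,X\rangle^2=O(\|X\|^2)$ uniformly in $X$.

**Lemma 3.** *We have $\|P_L-P_{\hat L}\|^2=o(r)$ and $\dim\hat L\ge r-o(r)$. For every Bessel family,*
$$\sum_j\big(\operatorname{dist}(X_j,L)-\operatorname{dist}(X_j,\hat L)\big)^2=o(r).$$

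*Proof.* The slices of $\mathcal W$ lie in $\hat L$, so (R1) gives $\|(I-P_{\hat L})P_L\|\le\kappa\|\mathcal A-\mathcal W\|$. Hence $\dim\hat L\ge\operatorname{tr}P_LP_{\hat L}=r-o(r)$, and
$$\|P_L-P_{\hat L}\|^2=r+\dim\hat L-2\operatorname{tr}P_LP_{\hat L}=o(r).$$
The sum in the lemma is at most $\sum_j\|(P_L-P_{\hat L})X_j\|^2=O(\|P_L-P_{\hat L}\|^2)$. □

We record two consequences of rigidity. Applying (2) in each coordinate of the last factor gives, for any vectors $y_i$,
$$\sum_i\theta_i^2\|y_i\|^2\le\kappa^2\Big\|\sum_i\theta_i\,\Pi a_i\otimes a_i\otimes y_i\Big\|^2. \tag{8}$$
Together with (R2), this yields $\|\theta\|/\kappa\le\|\Psi\theta\|\le\kappa^{3/2}\|\theta\|$. Also, for $\Theta$ not depending on $\Pi$,
$$\mathbb E\|\partial\Theta\|^2\le4\kappa\|\Theta\|^2. \tag{9}$$

**Lemma 4.** *If $u,v$ are unit vectors with $\operatorname{dist}(uv^\top,L)=o(1)$, then $\sin(u,a_j)+\sin(v,b_j)=o(1)$ for some $j$.*

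*Proof.* Write $uv^\top=X+Y$ with $X\in L$ and $\|Y\|=o(1)$. Choose an outcome of $\Pi$ with $\|\Pi Y\|^2\le\kappa\|Y\|^2$, and a unit $\xi$ with $\xi\wedge\Pi u=0$. Then $\partial(\xi\otimes X)=-\partial(\xi\otimes Y)=o(1)$. By (3), $\xi\otimes u\otimes v=\Psi\theta+o(1)$ for some $\theta$.

Project the last factor onto $v^\perp$ and apply (8) to get $\sum_i\theta_i^2\sin^2(b_i,v)=o(1)$. By (R2), at most one index has $\sin(b_i,v)<1/(2\kappa)$. The other coordinates of $\theta$ therefore have total norm $o(1)$. So $\xi\otimes u\otimes v=\theta_j\,\Pi a_j\otimes a_j\otimes b_j+o(1)$ for a single $j$. □

**Lemma 5.** *Fix $m$. Uniformly over partitions of $\{1,\dots,t\}$ into possibly empty sets $J_1,\dots,J_m$,*
$$\sum_i\min_l\operatorname{dist}(b_i,V_{J_l})^2=o(r).$$

*Proof.* Suppose not. Along a subsequence there are $\epsilon>0$, partitions, and sets $I_0$ with $|I_0|\ge\epsilon r$, such that $\operatorname{dist}(b_i,V_{J_l})\ge\epsilon$ for all $i\in I_0$ and all $l$.

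*Step 1: lifting the components.* Let $T=I_p\otimes\big((I-P_L)P_{\hat L}\big)$. Lemma 3 gives $\|T\|^2=o(r)$. By (9), we can fix an outcome of $\Pi$ with $\|\partial T\|^2=o(r)$. Choose unit $\xi_s$ with $\xi_s\wedge\Pi u_s=0$, and define
$$\Phi\gamma=\sum_s\gamma_s\,\xi_s\otimes u_s\otimes v_s,\qquad\hat M=\operatorname{range}\Phi,\qquad M=\operatorname{range}\Psi.$$
Independent matrices $u_sv_s^\top$ have independent lifts, so $\dim\hat M\ge\dim\hat L\ge r-o(r)$.

For $\Theta\in\hat M$ we have $\partial\Theta=0$ and $\Theta-T\Theta\in\mathbb R^p\otimes L$. Hence (3) gives $\operatorname{dist}(\Theta,M)\le\|T\Theta\|+\kappa\|\partial T\Theta\|$. Summing squares over an orthonormal basis of $\hat M$ shows that $R=(I-P_M)P_{\hat M}$ has $\|R\|^2=o(r)$. Define a linear map $\theta:\mathbb R^t\to\mathbb R^r$ by
$$\Phi\gamma=\Psi\theta(\gamma)+R\Phi\gamma. \tag{10}$$

*Step 2: a product that vanishes on all components.* Let $\phi_0$ be standard Gaussian in $\mathbb R^{d_2}$, and let $\phi_l$ be standard Gaussian in $V_{J_l}^\perp$ for $1\le l\le m$. Let $C_l$ contract the last factor with $\phi_l$. Then $\mathbb E\|C_lR\|^2\le\|R\|^2$.

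Call $i$ *exceptional* if any of the following holds:

- $|\langle\phi_l,b_i\rangle|>K$ for some $l\ge0$;
- $|\langle\phi_0,b_i\rangle|<1/K$;
- $i\in I_0$ and $|\langle\phi_l,b_i\rangle|<1/K$ for some $l\ge1$.

For a large constant $K=K(m,\epsilon)$, each $i$ is exceptional with probability at most $\epsilon/(8m)$. By Markov's inequality, we can fix the $\phi_l$ so that at most $\epsilon r/(2m)$ indices are exceptional, $\sum_l\|C_lR\|^2=o(r)$, and all $\langle\phi_0,v_s\rangle\ne0$. Put
$$D_l=\operatorname{diag}_s\frac{\langle\phi_l,v_s\rangle}{\langle\phi_0,v_s\rangle},\qquad B_l=\operatorname{diag}_i\langle\phi_l,b_i\rangle.$$
Then $D_m\cdots D_1=0$ and $C_0\Phi D_l=C_l\Phi$. Substituting (10) into the second identity and using (2) gives
$$\|B_0\theta(D_l\gamma)-B_l\theta(\gamma)\|\le\kappa\|C_0R\Phi D_l\gamma\|+\kappa\|C_lR\Phi\gamma\|. \tag{11}$$

*Step 3: counting dimensions.* A linear map with squared Frobenius norm $o(r)$ has operator norm $o(1)$ on a subspace of codimension $o(r)$. So there is a subspace $S\subset\mathbb R^t$, of codimension at most $\epsilon r/(2m)+o(r)$, on which $\Phi$ is injective, $\theta(\gamma)$ vanishes at all exceptional indices, and
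$$\|R\Phi\gamma\|+\sum_l\|C_lR\Phi\gamma\|\le o(1)\|\Phi\gamma\|.$$
By (10), $\|\Phi\gamma\|=O(\|\theta(\gamma)\|)$ on $S$. In particular, $\theta$ is injective on $S$.

Write $\gamma^{(l)}=D_l\cdots D_1\gamma$. The conditions $\gamma^{(0)},\dots,\gamma^{(m-1)}\in S$ define a subspace of dimension at least $r-\epsilon r/2-o(r)$. Its image under $\theta$ therefore contains a unit vector supported in $I_0$. Fix the corresponding $\gamma$, and put $\theta^{(l)}=\theta(\gamma^{(l)})$.

All the $\theta^{(l)}$, including $\theta^{(m)}=0$, vanish at the exceptional indices. On the other coordinates, (11) gives
$$\|\theta^{(l)}-B_0^{-1}B_l\theta^{(l-1)}\|\le o(1)\big(\|\theta^{(l)}\|+\|\theta^{(l-1)}\|\big).$$
By induction, $0=\theta^{(m)}=\prod_{l=1}^m(B_0^{-1}B_l)\,\theta^{(0)}+o(1)$. The main term has norm at least $K^{-2m}$, a contradiction. □

Let $\mu_\rho$ be the law of a subset of $\{1,\dots,t\}$ that contains each element independently with probability $\rho$.

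**Lemma 6.** *Let $\mathcal F$ be a nonempty family of subsets that is closed under taking supersets. Let $\nu(J)$ be the least number of elements whose addition puts $J$ in $\mathcal F$. If $0<\rho<\rho'<1$ and $\log(\rho'/\rho)>1$, then*
$$\mathbb E_{J\sim\mu_{\rho'}}\nu(J)\le\frac{\log(1/\mu_\rho(\mathcal F))}{\log(\rho'/\rho)-1}.$$

*Proof.* Let $S$ have law $\mu_\rho$ conditioned on $\mathcal F$, and let $p_s=\Pr(s\in S\mid S\cap\{1,\dots,s-1\})$. The chain rule for relative entropy gives $\sum_s\mathbb E\,\mathrm{kl}(p_s\|\rho)=\log(1/\mu_\rho(\mathcal F))$.

Take independent uniform variables $U_s\in[0,1]$. Put $s$ in $S$ when $U_s\le p_s$, and in $J$ when $U_s\le\rho'$. Then $\mathbb E\nu(J)\le\mathbb E|S\setminus J|=\sum_s\mathbb E(p_s-\rho')_+$. Finally, for $p\ge\rho'$,
$$\mathrm{kl}(p\|\rho)\ge p\log(p/\rho)+(1-p)\log(1-p)\ge p\big(\log(\rho'/\rho)-1\big).\qquad\square$$

*Proof of Theorem 1.* Let $m\to\infty$ slowly enough that Lemma 5 still holds. Choose positive $\epsilon\to0$ so that the sum in that lemma is at most $\epsilon^3r$ for every partition. Let $\mathcal F_i=\{J:\operatorname{dist}(b_i,V_J)\le\epsilon\}$, and define $\nu_i$ from $\mathcal F_i$ as in Lemma 6.

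Assign the components independently and uniformly to $m$ parts. In every outcome, at most $\epsilon r$ indices $i$ have no part in $\mathcal F_i$. So for almost all $i$, some part lies in $\mathcal F_i$ with probability at least $1/2$. A union bound gives $\mu_{1/m}(\mathcal F_i)\ge1/(2m)$. Lemma 6, with $\rho=1/m$ and $\rho'=1/\log m$, then yields $\mathbb E\nu_i(J)\le1+o(1)$.

By (R2), $\sum_i\|P_{V_J}b_i\|^2\le\kappa|J|$, and $\mathbb E|J|=o(r)$. Hence $\sum_i\Pr(\nu_i=0)=o(r)$. Since
$$\Pr(\nu_i\ge2)\le\mathbb E\nu_i-1+\Pr(\nu_i=0),$$
we can fix $J$ with $|J|=o(r)$ and $\nu_i(J)=1$ for almost all $i$.

Let $Q=I-P_{V_J}$. Almost all $i$ have $Qb_i=b_i+o(1)$. So almost all $i$ have a component $s(i)$ with $Qv_{s(i)}\ne0$ and $\sin(Qv_{s(i)},b_i)=o(1)$.

It remains to remove $Q$. Replacing each $v_s$ by $Qv_s$ raises the error by at most $\kappa\sqrt{|J|}$, by (R1), so the projected models are admissible. The matrices $u_{s(i)}b_i^\top$ are Bessel by (R2), and they are $o(1)$-close to $\operatorname{span}\{u_s(Qv_s)^\top\}$. By Lemma 3, almost all of them are $o(1)$-close to $L$. Lemma 4 and the separation of the $b_i$ give $\sin(u_{s(i)},a_i)=o(1)$.

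The matrices $a_iv_{s(i)}^\top$ are now Bessel and $o(1)$-close to the original $\hat L$. The same two lemmas and the separation of the $a_i$ give $\sin(v_{s(i)},b_i)=o(1)$ for almost all $i$. □

## B Proofs omitted in Section 4

### B.1 Proof of Lemma 1

It suffices to show that each property holds on a nonempty Zariski-open set of bases, since the intersection of these sets contains a rational point. Put $m=\dim Y^w$. Both $m$ and $N-m$ are at least $6$.

Since $W_e$ is block diagonal, $\sum_lg_l^w(h_l^{w'})^\top=0$. The two families have ranks $m$ and $N-m$. Therefore $\sum_ly_l\otimes h_l^{w'}=0$ holds exactly when the $y_l$ satisfy all linear relations among the $g_l^w$.

Generically, $g_1^w,\dots,g_m^w$ is a basis of $Y^w$, and $g_l^w=\sum_{i\le m}\mu_{li}g_i^w$ for $l>m$, with all $\mu_{li}\ne0$. Also generically, any three of the vectors $\psi_i=(1/\mu_{li})_{l>m}$ are independent.

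*(G1).* The relations give $\gamma_l\mu_{li}=\mu_{li}\gamma_i$ for all $i\le m<l$.

*(G2).* By (G1), the parts of the $\xi_l$ orthogonal to $Y^w$ are all equal. We may thus assume $\xi_l=\sum_{i\le m}\xi_{li}g_i^w$. Compare coefficients of $g_i^w\wedge g_j^w$ in $\xi_l\wedge g_l^w=\sum_{k\le m}\mu_{lk}\,\xi_k\wedge g_k^w$:
$$\frac{\xi_{li}-\xi_{ji}}{\mu_{li}}=\frac{\xi_{lj}-\xi_{ij}}{\mu_{lj}}\qquad(i\ne j,\ l>m). \tag{12}$$
Adding (12) over the pairs $(i,j),(j,k),(k,i)$ gives
$$(\xi_{ki}-\xi_{ji})\psi_i+(\xi_{ij}-\xi_{kj})\psi_j+(\xi_{jk}-\xi_{ik})\psi_k=0.$$
So $\xi_{ji}$ takes the same value $\zeta_i$ for all $j\le m$ other than $i$. Put $\zeta=\sum_i\zeta_ig_i^w$. Then $\xi_l-\zeta$ is a multiple of $g_l^w$, directly for $l\le m$ and by (12) for $l>m$.

*(G3).* The condition is open, so one example suffices. Let $W_{w,\omega}$ be the block of $W_e$ at $w$. Any $m\times N$ matrices $G^w,H^w$ with $G^w(H^w)^\top=W_{w,\omega}$ on $Y^w$ arise from a basis: complete $G^w$ by rows spanning $\ker H^w$.

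For $l\le m$, let the $g_l^w$ be the vectors $f_{w,\chi}$ with $\chi\notin\{0,\omega\}$. The span $U$ of the matrices $f_{w,\chi}f_{w,\chi+\omega}^\top$ meets $L_w$ only in multiples of $W_{w,\omega}$. For $l>m$, choose $g_l^w,y_l\in Y^w$ so that the $g_l^wy_l^\top$ are independent modulo $U+L_w$. This is possible because $m^2\ge N+q$.

Set $h_l^w=\tau y_l$ for $l>m$. The remaining $h_l^w$ are then determined, and equal $f_{w,\chi+\omega}+O(\tau)$. For small $\tau\ne0$, the $N$ products have rank $N-1$ modulo $L_w$, as required.

*(G4).* Rank-one matrices span $Y^w\otimes Y^{w'}$, which has dimension $(q-1)(q-2)\ge N$. □

### B.2 Proof of Lemma 2

For a fixed linear map, the distance from a vector to the kernel is at most a constant times the norm of its image. Only finitely many local maps occur below, because degrees and labels are bounded. Their constants are therefore uniform. Each block is involved in $O(1)$ of the estimates, so their squares can be summed over the graph.

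*(R1).* Consider a linear combination of the slices (6). By (G1), the off-diagonal blocks bound the coefficients of the $g_{e,l}h_{e,l}^\top$. The entry $(f_y,f_{y,\omega(e)})$ gives the coefficient of $F_e$. The diagonal blocks then bound the remaining coefficients. This proves the lower bound. The upper bounds hold because every row and column of each unfolding has $O(1)$ nonzero entries of bounded size.

*(R2).* Each block meets $O(1)$ loadings. By (G1), every $g_{e,l}$ and $h_{e,l}$ is nonzero at both ends of $e$. Vectors from different vertices or arcs therefore have different block supports. Those from one arc form a basis, and those from one vertex are pairwise nonparallel.

*(R3).* Color the vertices with $O(1)$ colors, so that distinct vertices within undirected distance three differ in color. Let $\mathbb R^p$ contain one copy of $\mathbb R^\Gamma$ per color. Let $\Pi$ send $H_x$ to the copy for its color, multiplied by an independent random sign. Then $\mathbb E\,\Pi^\top\Pi=I$. The map $\Pi$ is isometric on the blocks of any two adjacent vertices and their neighbors, and we identify those blocks with their images.

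For (2), the $(H_w,H_x)$ block of $\sum_i\theta_i\,\Pi a_i\otimes a_i$ bounds the coefficients on the arc joining $w$ and $x$, by (G4). The $(H_x,H_x)$ block then bounds the coefficients at $x$.

For (3), let $L_0$ be the span of the $L_x$ and the $F_e$. It consists of block diagonal matrices. Write
$$\Theta=\sum_{e,l}\xi_{e,l}\otimes g_{e,l}h_{e,l}^\top+\Theta_0,\qquad\xi_{e,N}=0,\quad\Theta_0\in\mathbb R^p\otimes L_0.$$
Let $\partial_x\Theta$ be the part of $\partial\Theta$ with last factor in $H_x$. We write $\approx$ for equality up to $O(\sum_w\|\partial_w\Theta\|)$, where $w$ ranges over the vertices within bounded distance of the place under discussion.

*Step 1.* Let $e=(x,y)$. Take a color that occurs neither at $x$ nor at its neighbors, and let $\xi'_l$ be the part of $\xi_{e,l}$ in that color. The part of $\partial_x\Theta$ that pairs this color with $H_y$ gives $\sum_l\xi'_l\otimes g_l^y\otimes h_l^x\approx0$. So $\xi'_l\approx0$ by (G1). The same argument applies with $x$ and $y$ exchanged. Since $G$ has no triangles, only the colors of $x$ and $y$ remain: $\xi_{e,l}\approx\xi_l^x+\xi_l^y$.

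*Step 2.* The part of $\partial_x\Theta$ in $(H_y\wedge H_y)\otimes H_x$ involves only $e$. Applying (G2) there, and again with $x$ and $y$ exchanged, gives
$$\xi_{e,l}\approx\gamma_l\,\Pi g_l+\gamma_l'\,g_l^y+\zeta.$$
Subtract $\sum_l\gamma_l\,\Pi g_l\otimes g_lh_l^\top$, which lies in $\operatorname{range}\Psi$ and does not change $\partial\Theta$. By (5), the terms in $\zeta$ can be moved into $\Theta_0$. After doing this on every arc, $\xi_{e,l}\approx\gamma'_lg_l^y$, where $y$ is the head of $e$.

*Step 3.* Take the part of $\partial_x\Theta$ in $(H_y\wedge H_x^\circ)\otimes H_x^\circ$. It shows that $\sum_l\gamma'_l\,g_l^y\otimes g_l^x(h_l^x)^\top\approx0$ modulo $H_y\otimes L_x$. In an exact solution, (G3) makes all the $\gamma'_lg_l^y$ equal. The $g_l^y$ are nonzero and not all parallel, so this forces $\gamma'=0$. Hence $\xi_{e,l}\approx0$.

*Step 4.* We are left with
$$\Theta_0=\sum_{x,k}\xi_{x,k}\otimes a_{x,k}a_{x,k}^\top+\sum_e\xi_e\otimes F_e.$$
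Since $\partial_x\Theta_0\approx0$, the first factor of the diagonal block at $x$ lies in $H_x$, up to the allowed error. The entry $(f_y,f_{y,\omega(e)})$ thus places $\xi_e$ in the block of the head of $e$. The entry $(f_x,f_x)$ places the sum of the $\xi_e$ over arcs leaving $x$ in $H_x$. These blocks have different colors, so $\xi_e\approx0$.

Finally, $\sum_k(\xi_{x,k}\wedge a_{x,k})\otimes a_{x,k}\approx0$. In an exact solution, all the $\xi_{x,k}\wedge a_{x,k}$ equal a single bivector. Its exterior product with every vector of $H_x^\circ$ vanishes, and $\dim H_x^\circ>2$, so it is zero. Each $\xi_{x,k}$ is then a multiple of $a_{x,k}$, which gives an element of $\operatorname{range}\Psi$. Summing the squared errors proves (3). □

### B.3 Proof of Theorem 2(b)

For an arc $e=(x,y)$, let $S_e=L_x+L_y+\operatorname{span}\{g_{e,l}h_{e,l}^\top\}$. Let $P_e$ be the projector onto $(H_x^\circ\oplus H_y^\circ)^\perp$.

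**Lemma 7.** *There is a constant $C_0$ such that $\operatorname{dist}(X,S_e)\le C_0\|P_eXP_e\|$ for all $X\in L$ and all $e$.*

*Proof.* Expand $X$ in the slices (6), and call a vertex *outside* if it is neither $x$ nor $y$. We bound the coefficients of the slices not in $S_e$ from $P_eXP_e$, in the following order.

1. If $e'$ has an outside head $w$, the coefficient of $F_{e'}$ is the entry $(f_w,f_{w,\omega(e')})$.
2. Any vertex $w$ sends at most one arc into $\{x,y\}$, since there are no triangles. The entry $(f_w,f_w)$ now bounds the coefficient of $F_{e'}$ for that arc.
3. For an arc with both ends outside, its off-diagonal block and (G1) bound the coefficients of its rank-one slices.
4. An outside vertex $w$ is joined to $\{x,y\}$ by at most one arc. The block $H_w^\circ\otimes H_w^\circ$ and (G3) bound the coefficients of that arc's rank-one slices, and then those of the $W_{w,\omega}$.

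The constants are uniform, as in Appendix B.2. □

Suppose (b) fails for every $c>0$ and arbitrarily large $n$. Then there is an admissible sequence, in the sense of Appendix A, with $n\to\infty$ and weights below $2^{2^{r^{1-\eta}}}$. We again take $u_s,v_s$ to be unit vectors.

**Matched components.** By Theorem 1 and Lemma 2, almost every loading is within $o(1)$ of a pair of multiples of some $u_s,v_s$. Fix one such component for each of these loadings. By (R2), different loadings get different components. Call a vertex *matched* if all its loadings have components. Call an arc *matched* if all its loadings have components and both its ends are matched. Almost all arcs are matched.

For a matched vertex $x$, collect the two families of approximations to $(a_{x,k})_k$ as the columns of $\hat A_x,\hat B_x\in\mathbb R^{d\times q}$. Let $\sigma_x$ be the larger of their smallest singular values. Since $\sum_ka_{x,k}=0$, we have $\sigma_x=o(1)$.

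For a matched arc $e=(x,y)$, (4) and (5) give
$$\frac1q\sum_ka_{x,k}a_{x,k}^\top+\frac1q\sum_k(-1)^{k\cdot\omega(e)}a_{y,k}a_{y,k}^\top-\sum_lg_lh_l^\top=0.$$
All these rank-one matrices except the last form a basis of $S_e$. Replace every vector by its approximation. We can then adjust all coefficients except the last by $o(1)$, so that the result is orthogonal to $S_e$. Write it, sum by sum, as
$$D_e=M_x+M_y-M_e\in\hat L,\qquad D_e\perp S_e,\qquad\|D_e\|=o(1). \tag{13}$$
Here $M_e=W_e+o(1)$ has rank exactly $N$, so $\|M_e^+\|=O(1)$.

The matrix $M_x$ is a product of $\hat A_x$, a bounded diagonal matrix, and $\hat B_x^\top$. The product of its first $q$ singular values is therefore $O(\sigma_x^2)$. Since $M_x=W_{x,0}+o(1)$, the first $q-1$ of them are $1+o(1)$. The span $U_x$ of the corresponding left singular vectors is $o(1)$-close to $H_x^\circ$, and
$$\|(I-P_{U_x})M_x\|=O(\sigma_x^2). \tag{14}$$
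The same holds on the right.

**Claim 1.** *There is a constant $C_1$ such that almost every arc $e=(x,y)$ is matched and satisfies $\|D_e\|\le C_1(\sigma_x^2+\sigma_y^2)$.*

*Proof.* Let $P$ project onto the orthogonal complement of the span of $U_x$ and the first $q-1$ left singular vectors of $\hat A_y$. Define $P'$ likewise on the right. Both are $o(1)$-close to $P_e$ in operator norm.

We have $PM_x=O(\sigma_x^2)$ and $P\hat A_y=O(\sigma_y)$. Hence $PM_e=O(\sigma_x^2+\sigma_y+\|D_e\|)$ by (13). The corresponding bounds hold for $P'$. Using $M_e=M_eM_e^+M_e$, we obtain $PD_eP'=O(\sigma_x^2+\sigma_y^2+\|D_e\|^2)$. Therefore
$$\|P_eD_eP_e\|\le O(\sigma_x^2+\sigma_y^2)+o(1)\|D_e\|.$$

Suppose a matched arc violates the claimed inequality, and let $\bar D=D_e/\|D_e\|$. Then $\|P_e\bar DP_e\|\le\epsilon$, where $\epsilon=O(1/C_1)+o(1)$. For every $X\in L$, Lemma 7 gives
$$1=\operatorname{dist}(\bar D,S_e)\le(1+C_0)\|\bar D-X\|+C_0\epsilon.$$
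So $X_e=\bar D-P_e\bar DP_e$ satisfies
$$\operatorname{dist}(X_e,\hat L)\le\epsilon,\qquad\operatorname{dist}(X_e,L)\ge\frac{1-C_0\epsilon}{1+C_0}-\epsilon.$$
For a large constant $C_1$, the gap between these distances is bounded below.

For any matrix $X$, we have $|\langle X_e,X\rangle|\le\|(I-P_e)X\|+\|X(I-P_e)\|$. Since $G$ has bounded degree, the $X_e$ are Bessel. By Lemma 3, there are only $o(r)$ violating arcs. □

Call the arcs that satisfy Claim 1 *good*.

**Claim 2.** *There is a constant $C_2\ge1$ such that, if $e=(x,y)$ and $e'=(x',y)$ are good and $x\ne x'$, then $\sigma_y\le C_2\max(\sigma_x,\sigma_{x'})^2$.*

*Proof.* Put $\epsilon=\sigma_x^2+\sigma_{x'}^2+\sigma_y^2$. Since $W_ef_{y,\omega(e)}=0$, the vector $\phi=(I-M_e^+M_e)f_{y,\omega(e)}$ equals $f_{y,\omega(e)}+o(1)$. It satisfies $M_e\phi=0$.

We have $M_y\phi=\hat A_y\gamma$, where every coordinate of $\gamma$ is $1/q+o(1)$. Also $M_y\phi=D_e\phi-M_x\phi$. Rescale $\gamma$ to have coordinate sum one. Claim 1 and (14) then give
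$$\hat A_y\gamma=\zeta+O(\epsilon)\qquad\text{with }\zeta\in U_x.$$
The arc $e'$ similarly gives $\hat A_y\gamma'=\zeta'+O(\epsilon)$ with $\zeta'\in U_{x'}$. Hence $\hat A_y(\gamma-\gamma')-\zeta+\zeta'=O(\epsilon)$.

The three terms lie in $\hat A_y\mathbf 1^\perp$, $U_x$ and $U_{x'}$. These spaces are $o(1)$-close to the mutually orthogonal spaces $H_y^\circ$, $H_x^\circ$ and $H_{x'}^\circ$. So each term is $O(\epsilon)$, and $\|\hat A_y\gamma\|=O(\epsilon)$.

The transposed argument applies to $\hat B_y$. Thus $\sigma_y=O(\epsilon)$, and the term $\sigma_y^2$ can be absorbed because $\sigma_y=o(1)$. □

**Many tiny relations.** Call an arc of $G_0$ *good* if all eight of its arcs in $G$ are good. Almost all arcs of $G_0$ are good. For a matched pair of twins, let $\tau$ be the larger of their two values $C_2\sigma$. Eventually every $\tau$ is at most $1/2$. By Claim 2, passing along either half of a good arc of $G_0$ replaces $\tau$ by at most $\tau^2$.

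Let $\ell=\lceil n^{1-\eta/2}\rceil$. Call an arc of $G_0$ *deep* if it ends a path of $\ell$ good arcs. Deleting the deep arcs and the arcs that are not good destroys all paths with $\ell$ arcs. By Fact 1, the number $k$ of deep arcs is at least $\delta n-o(n)=\Omega(r)$.

At the tail of a deep arc, $\tau\le2^{-4^{\ell-1}}$. For each deep arc, choose one arc $e$ of $G$ in its first half. Claim 1 gives
$$\|D_e\|=O\big(2^{-4^{\ell-1}}\big). \tag{15}$$

**From tiny relations to large weights.** Let $\Lambda\gamma=\sum_s\gamma_su_sv_s^\top$, and write $D_e=\Lambda\gamma^e$ using the coefficients in (13). At the component matched to $(g_{e,N},h_{e,N})$, the vector $\gamma^e$ has size $\Omega(1)$, and all the other $\gamma^{e'}$ vanish. The $k$ chosen vectors are therefore independent. By (15), on their span,
$$\|\Lambda\gamma\|\le\epsilon_0\|\gamma\|,\qquad\epsilon_0=O\big(\sqrt r\,2^{-4^{\ell-1}}\big).$$
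So $\Lambda$ has at most $t-k$ singular values above $\epsilon_0$.

Now $\mathcal W_{(3)}=Z\Lambda^\top$, where $Z=[z_1,\dots,z_t]$ and $\|Z\|_{\rm op}\le\mathrm{wt}$. Since $\ell=\Omega(r^{1-\eta/2})$ and $\mathrm{wt}<2^{2^{r^{1-\eta}}}$, we have $\epsilon_0\cdot\mathrm{wt}=o(1)$. Thus all but $t-k$ singular values of $\mathcal W_{(3)}$ are $o(1)$. By (R1), all $r$ singular values of $\mathcal A_{(3)}$ are $\Omega(1)$. Mirsky's inequality gives
$$\|\mathcal A-\mathcal W\|^2\ge\Omega(r-t+k)=\Omega(r),$$
which contradicts admissibility. □
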